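\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Persistence of Importance from Compressibility:\\
Token Caches Simulate Every Deletion-Robust\\ Compressor of an Attention Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The key-value (KV) cache of a language model grows with every token. Scissorhands shrinks it by dropping tokens, on the hypothesis that importance persists. Replacing the cache by a sketch or a recurrent state looks far more general. We compare the two approaches for one attention head, with $T$ tokens, $d$-dimensional bounded values, and a given sequence of queries and keys of arbitrary norm.

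Take any streaming compressor with $S$ bits of state that is accurate on random values. First, we show that persistence of importance is \emph{necessary}: a heavily attended token is rarely one that has been ignored for much more than $S/d$ steps. Second, if the compressor also tolerates random deletion of tokens, then a reweighted cache of $\tilde O(S/d)$ original keys with merged values matches it on every sequence, at every step, and for all values. The squared error grows by a factor $O(\log^2T)$ plus any chosen $\eta$. Without merging, $\tilde O((S/d)\min\{d,1/\eta\})$ tokens suffice. Both budgets are optimal up to logarithms. These policies need not be efficient, and they consult past queries and keys when deciding what to drop. For worst-case guarantees over any domain of keys and queries, they need only their own cache. For i.i.d.\ tokens from an unknown law, an explicit rule based on past attention scores competes with every compressor.
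\end{abstract}

\section{Introduction}

Large language models store a key and a value for each token they have read. At long context lengths this KV cache can outgrow the weights, and it limits how many requests a server can process together. Liu et al.~\cite{scissorhands} observed that trained heads return to the same few tokens again and again. They conjectured that a token matters in the future only if it has mattered in the past, and called this the \emph{persistence of importance hypothesis}. Their system, Scissorhands, relies on it to drop tokens permanently under a fixed budget.

Dropping tokens is only one way to spend memory. One may also quantize, project to low rank, keep polynomial moments, or train a recurrent state. This raises two questions. \emph{If importance does not persist in some head, can a different method still compress it? And if a head can be compressed, how much is lost by insisting that the memory remain a set of tokens, read by softmax?}

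We answer both for a single head whose queries and keys are given, that is, not affected by the compression error. We compare against an arbitrary streaming machine with $S$ bits of state and unlimited computation. The machine is tested only on random sign values in $\R^d$, so any method with a guarantee for all bounded values qualifies. Write $\rho=\lceil 3S/d\rceil$, roughly the number of such values that fit in its state.

Our first result is that \textbf{compressibility forces persistence} (Theorem~\ref{thm:persist}). Suppose the machine has mean squared error $\varepsilon$ on some sequence. Then only an $O(\varepsilon+\rho/w)$ fraction of the steps give a constant share of attention to a token that is at least $w$ steps old and has had no such share during that window. No stochastic assumption is made on the queries or keys.

Our main result is that \textbf{token caches are universal} (Theorem~\ref{thm:main}). If the machine stays accurate when tokens are deleted at random, it can be replaced by an online cache of $\tilde O(\rho)$ tokens. The cache keeps original keys, gives them positive weights, and merges values. It works for all bounded values, at any accuracy, and separately for each sequence and each step. If the values must also stay untouched, the budget grows by a factor $\min\{d,1/\eta\}$ at additive error $\eta$, and this factor is necessary.

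The general simulation is information-theoretic, and its decisions may consult all past queries and keys. We remove that access in two standard settings: worst-case guarantees over any domain of keys and queries, and i.i.d.\ tokens. In both, tolerance to deletion comes for free. In the second, the policy is an explicit randomized relative of Scissorhands that knows neither the token law nor its competitor. Table~\ref{tab:results} lists the guarantees.

\begin{table}[h]
\centering\small
\caption{Caches that compete with an $S$-bit compressor of squared error $\varepsilon$. Here $\rho=\lceil3S/d\rceil$, and $\tilde O$ hides powers of $\log(T/\eta)$. The first two rows assume error $\varepsilon$ under random deletion.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Queries and keys & Policy & Budget in tokens & Squared error\\
\midrule
arbitrary & reweight and merge & $\tilde O(\rho)$ & $O(\varepsilon\log^2T)+\eta$\\
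arbitrary & reweight only & $\tilde O(\rho\min\{d,1/\eta\})$ & $O(\varepsilon\log^2T)+\eta$\\
i.i.d., unknown law & reweight only, explicit & $3w$ & $O((\varepsilon+\rho/w)\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Description and Related Work}

Let $T\ge2$ and $L=\lceil\log_2T\rceil$. A \emph{pattern} $x=(q_1,k_1,\dots,q_T,k_T)$ is a sequence of queries and keys in $\R^{d_k}$. Their norms and dimension are unrestricted, and any scaling or positional encoding is absorbed into them. The values $v_1,\dots,v_T$ lie in the unit ball of $\R^d$. At step $t\ge2$ the head computes
\[
a_t=\sum_{j<t}\alpha_{t,j}v_j,\qquad\text{where}\quad
\alpha_{t,j}=\frac{\exp\ip{q_t}{k_j}}{\sum_{i<t}\exp\ip{q_t}{k_i}}.
\]
For $R\subseteq[T]$, let $\alpha^R_t$ and $a^R_t$ be the scores and the output when only the keys and values in $R$ are present. A \emph{$p$-sample} is a set $R$ that contains each token independently with probability $p$. We write $\beta_X$ for the restriction of a vector to the coordinates in $X$, and $\beta(X)$ for the sum of those coordinates. Unmarked vector norms are Euclidean, $C$ denotes absolute constants, and all maps are measurable.

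\subsection{Two Kinds of Memory}

\begin{definition}[$S$-bit compressor]
A compressor has a state $M_t\in\{0,1\}^S$, with $S\ge1$ and $M_0$ fixed. Its \emph{side information} at step $t$ is $x_{\le t}$, the set $R\cap[t]$, and a random seed. The state $M_t$ is any function of $M_{t-1}$, the side information, and, if $t\in R$, the value $v_t$. The answer $y_t$ is any function of $q_t$, $M_{t-1}$, and the side information at step $t-1$. For a fixed pattern, define
\[
\delta_t(p)=\E\norm{y_t-a_t^R}^2,
\]
where $R$ is a $p$-sample and the values are independent and uniform on $\{\pm d^{-1/2}\}^d$. The error counts as zero if $R\cap[t-1]$ is empty. We write $\delta_t^R$ for the error conditional on $R$, and set $\rho=\lceil3S/d\rceil$.
\end{definition}

Thus $\delta_t(1)$ is the ordinary error, with nothing deleted. The compressor is not charged for remembering keys or queries, and it may be designed for one particular pattern. We take its answers in the unit ball, since projecting them there only lowers the error.

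\begin{definition}[Cache policy with budget $B$]
A policy works online. After step $t$ it holds a set $\mathcal C_t\subseteq\mathcal C_{t-1}\cup\{t\}$ of at most $B$ tokens, each with its original key, a weight $b_j>0$, and a stored value $\tilde v_j$. Its output is
\[
\hat a_t=\frac{\sum_{j\in\mathcal C_{t-1}}b_j\exp\ip{q_t}{k_j}\,\tilde v_j}{\sum_{j\in\mathcal C_{t-1}}b_j\exp\ip{q_t}{k_j}},
\]
or $0$ if the cache is empty. An \emph{eviction policy} may change the weights but keeps $\tilde v_j=v_j$. A \emph{merging policy} may also replace stored values by linear combinations of stored values.
\end{definition}

A weight is an additive bias $\ln b_j$ on a logit, so the cache is read by ordinary softmax attention.

\subsection{Efficient Attention}

Scissorhands~\cite{scissorhands}, H2O~\cite{h2o} and SnapKV~\cite{snapkv} select tokens by past attention. CaM~\cite{cam} merges dropped values into retained ones, and linear attention~\cite{linear} replaces the cache by a recurrent state. The error bound in~\cite{scissorhands} concerns a contractive one-layer model with power-law scores. Geh et al.~\cite{geh} turn eviction scores into proposals for self-normalized importance sampling, an idea that Algorithm~\ref{alg:scores} shares. Yang and Li~\cite{yangli} show that sparse-looking scores alone do not justify compression.

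For worst-case inputs, Haris and Onak~\cite{haris} prove linear memory lower bounds. BalanceKV~\cite{balancekv} combines discrepancy with merge-and-reduce. Liberty, Andoni and Kleiner~\cite{liberty} and Chen et al.~\cite{chen} give nearly matching upper and lower bounds under norm constraints. Closest in aim is the work of Haverbeck et al.~\cite{risk}, who determine the minimax risk of weighted caches from the spectrum of a covariance operator. These works give explicit rates, which our simulation does not. Their optimality statements rest on specially constructed hard instances. We instead compare a cache with an arbitrary memory on the same sequence, whatever that sequence is. To our knowledge, neither such a simulation nor the necessity of persistence was known.

In spirit, our main theorem follows the result of Li, Nguyen and Woodruff~\cite{lnw} that turnstile streaming algorithms may be taken to be linear sketches. The proofs borrow geometric subsampling~\cite{iw}, leveled compactors~\cite{kll}, calibration of sample weights~\cite{calibration}, the determinant argument for ridge leverage scores~\cite{cmp}, and working-set counting~\cite{denning}. The trace bound in Lemma~\ref{lem:subspace} is of a type familiar from estimation under communication constraints~\cite{bho}.

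\section{The Persistence of Importance Theorem}

\textbf{Pivotal Token.} Following~\cite{scissorhands}, token $j$ is \emph{pivotal} at step $t$ if $\alpha_{t,j}\ge\theta$, for a threshold $\theta\in(0,1]$. Fix a history window $w\ge1$. The pair $(t,j)$ is a \emph{surprise} if $j\le t-w$, and $j$ is pivotal at step $t$ but at no step strictly between $t-w$ and $t$. The hypothesis says that surprises are rare.

\begin{theorem}\label{thm:persist}
Fix any pattern and any $S$-bit compressor, and let $\bar\delta(p)=\frac1T\sum_{t=2}^T\delta_t(p)$. For all $\theta$ and $w$,
\[
\frac{\#\{\text{surprises}\}}{T}\le
\min\left\{\frac{8}{\theta^2}\Big(\bar\delta(1)+\frac\rho w\Big),\ \frac{144}{\theta}\Big(\bar\delta(\theta)+\frac\rho w\Big)\right\}.
\]
\end{theorem}

Appendix~\ref{app:persist} contains the proof. An $S$-bit state can serve only those score vectors that lie near some subspace of dimension $\rho$. Scores are nonnegative and sum to one, and this forces their large entries onto a small common set of tokens. Each surprise occupies a place in such a set for $w$ steps, unless the compressor makes an error.

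\textbf{Result.} The first bound involves no deletion. The second is useful for smaller thresholds, where a step may have up to $1/\theta$ pivotal tokens. It is informative for $\theta$ well above $\rho/T$, so it does not reach the threshold $1/t$ used in the measurements of~\cite{scissorhands}.

\textbf{Implication.} An attention map certifies a memory lower bound for every architecture. Suppose that a fraction $f$ of the steps have a surprise at $\theta=1/2$. Then every compressor with $\bar\delta(1)\le f/64$ has $\lceil3S/d\rceil\ge fw/64$. Where persistence fails over long windows, no small sketch or recurrent state can reproduce the head for all values.

\section{Sequential Token Generation Under Budget}

Section~\ref{sec:alg} turns a compressor into a cache policy, and Section~\ref{sec:theory} states the guarantee. Section~\ref{sec:iid} gives an explicit policy for i.i.d.\ tokens.

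\subsection{A Budget KV Cache That Simulates a Compressor}\label{sec:alg}

\textbf{Intuition.} Keeping pivotal tokens is not enough, because many small scores can together carry most of the output. Dropping a random half of the tokens and doubling the rest is unbiased, but its variance is the squared norm of the score vector. A compressor tells us a small subspace near which future score vectors must lie, whenever it answers them well. We adjust the surviving tokens to cancel the noise along that subspace. The variance that remains is controlled by the compressor's own error.

\textbf{Challenges.} The adjustment must be unbiased and must keep the weights positive. Errors made at different times must add up to little more than the error of one run of the compressor. Finally, the cache is not a uniform sample, because some tokens are spared from halving. In a uniform sample, one heavy token can dominate the softmax and hide the compressor's error on the tokens we are about to drop.

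\textbf{Approach.} Each cached token has a \emph{payload} $z_j=b_j(\tilde v_j,1)\in\R^{d+1}$ and a \emph{level} $c_j$, the number of coin flips it has survived. For a dropped token, $c_j$ is its last level. A \emph{dyadic interval} of height $h$ is $(u-2^h,u]$ with $2^h\mid u$. Algorithm~\ref{alg:main} runs one \emph{stage} $(I,\ell)$ for each dyadic interval $I$ of positive height and each level $\ell<L$.

A stage simulates the compressor on random sets $R$. With $p=2^{-\ell}$, tokens outside $I$ join $R$ with probability $p$. A token $j\in I$ joins with probability
\begin{equation}\label{eq:phi}
\varphi_j=\begin{cases}
1&\text{if }c_j\ge\ell,\\
2^{c_j-\ell}&\text{if }c_j<\ell\text{ and $j$ has not been dropped},\\
0&\text{if }c_j<\ell\text{ and $j$ has been dropped}.
\end{cases}
\end{equation}
All these choices are independent. In effect, the simulation flips the coins that the policy has not yet flipped. The set $R$ is then an exact $p$-sample that contains every level-$\ell$ token of $I$. Each simulation yields a subspace $U_I(R)\subseteq\R^{I\cap R}$ of dimension at most $\rho$ (Lemma~\ref{lem:add}). We repeat it $\kappa$ times, so that some copy is likely to be free of dominating tokens.

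The stage then runs three \emph{rounds} (Lemma~\ref{lem:round}). A round flips coins for some of the tokens and adjusts others by a linear function of those coins. Linearity makes the round exactly unbiased.

\begin{algorithm}[t]
\caption{Budget KV cache from a compressor (parameters $\kappa,N$ are set in Appendix~\ref{app:main})}\label{alg:main}
\begin{algorithmic}
\For{$u=1,\dots,T$}
  \State Answer $q_u$ from the cache. Insert token $u$ with level $0$ and payload $(v_u,1)$.
  \For{each dyadic interval $I$ of positive height ending at $u$, shortest first}
    \For{$\ell=0,\dots,L-1$}\Comment{Stage $(I,\ell)$}
      \State $X\gets$ the cached tokens of $I$ at level $\ell$.
      \State Draw $R_1,\dots,R_\kappa$ independently as in \eqref{eq:phi}.
      \State $W\gets$ the sum of the subspaces $U_I(R_i)$, each restricted to $X$.
      \For{three rounds}
        \State Apply Lemma~\ref{lem:round} to $X$ and $W$, obtaining $H\subseteq X$, signs $\sigma_j$, and new payloads.
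        \State For $j\in H$, drop $j$ if $\sigma_j=-1$, and promote it to level $\ell+1$ otherwise.
        \State $X\gets X\setminus H$, and restrict $W$ to $X$.
      \EndFor
    \EndFor
  \EndFor
\EndFor
\State \textbf{Faults.} Empty the cache for good if a round moves a payload outside $H$ by more than $2^\ell/(12L)$, if a stage promotes more than $3N$ tokens, or if more than $N$ tokens reach level $L$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Universality]\label{thm:main}
Let $\eta\in(0,1/2]$ and $\Lambda=\log_2(T/\eta)$. For every $S$-bit compressor there are
\begin{enumerate}
\item[(a)] a randomized merging policy with budget $B=O(\rho\,\Lambda^7)$, and
\item[(b)] a randomized eviction policy with budget $B=O(\rho\min\{d,1/\eta\}\,\Lambda^7)$,
\end{enumerate}
whose decisions may use the past queries, keys and coin flips, with the following guarantee. For every pattern, all values in the unit ball, and every step $t$,
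\begin{equation}\label{eq:main}
\E\norm{\hat a_t-a_t}^2\le C\,L\sum_{\ell=0}^{L-1}\delta_t(2^{-\ell})+\eta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The expectation on the left is over the policy's coins only, and the budget holds always. Because \eqref{eq:main} holds pattern by pattern, it can be averaged over any law of queries and keys, however dependent or nonstationary. The budgets $\tilde O(\rho)$ and $\tilde O(\rho d)$ depend on $\eta$ only through logarithms. So the theorem also covers polynomially small errors, where independent sampling is inadequate.

For worst-case guarantees, the policy needs no record of what it has dropped.

\begin{corollary}\label{cor:domain}
Let $\mathcal K,\mathcal Q\subseteq\R^{d_k}$ be any nonempty sets. Suppose an $S$-bit compressor has $\delta_t(1)\le\varepsilon$ at every step of every pattern with keys in $\mathcal K$ and queries in $\mathcal Q$. Then there are policies with the budgets of Theorem~\ref{thm:main} and squared error at most $CL^2\varepsilon+\eta$ on all such patterns, for all values in the unit ball. Between steps they store only the cached tokens with their weights, positions and levels, a step counter, and a fault flag.
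\end{corollary}

\subsection{Past Attention Scores Suffice for I.I.D.\ Tokens}\label{sec:iid}

When past queries are representative of future ones, no simulation is needed. Algorithm~\ref{alg:scores} keeps a window of $w$ queries and retains each token with probability equal to the total attention they pay it, capped at one. New keys can only lower this total, so a dropped token is never wanted back. Besides its $3w$ tokens, the algorithm stores $w$ queries and $O(w)$ scalars. A step takes $O(w^2d_k+wd)$ arithmetic operations.

\begin{algorithm}[t]
\caption{Eviction by past attention, with budget $B=3w$}\label{alg:scores}
\begin{algorithmic}
\State Keep tokens $1,\dots,w$ with weight $1$. Store $q_1,\dots,q_w$ and set $Z_1=\dots=Z_w=0$.
\For{$u=w+1,\dots,T$}
  \State Answer $q_u$ from the cache. Insert token $u$ and draw $\zeta_u$ uniformly from $(0,1)$.
  \State $Z_i\gets Z_i+\exp\ip{q_i}{k_u}$ for all $i\le w$.
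  \For{each cached token $j>w$}
    \State $\pi_j\gets\sum_{i\le w}\exp\ip{q_i}{k_j}/Z_i$.
    \State Drop $j$ if $\zeta_j>\pi_j$. Otherwise set $b_j\gets1/\min\{1,\pi_j\}$.
  \EndFor
  \State If more than $3w$ tokens remain, empty the cache for good.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:iid}
Let the pairs $(q_t,k_t)$ be i.i.d.\ from any law. Suppose some $S$-bit compressor has $\E_x\,\delta_t(1)\le\varepsilon$ for all $t\le T$. Then for every $w\ge1$, every step $t$, and all values in the unit ball, which may depend on the pattern, Algorithm~\ref{alg:scores} satisfies
\[
\E\norm{\hat a_t-a_t}^2\le C\log T\cdot\Big(\varepsilon+\frac\rho w\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. It bounds the error by the size of the pivotal set of $w+1$ queries, integrated over thresholds and divided by $w$. The size of a pivotal set is one of the two quantities measured in~\cite{scissorhands}, and the argument behind Theorem~\ref{thm:persist} shows that every compressor pays for it.

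\section{Evaluation of Tightness}

We test the theorems against explicit instances. The proofs are in Appendix~\ref{app:lower}.

\textbf{Both Budgets Are Optimal up to Logarithms.}

\begin{proposition}\label{prop:budget}
Let $n\ge2$ be even, $1\le m\le d$, and $T=nm+1$. There are sets $\mathcal K,\mathcal Q$ on which a compressor with $\rho=O(n\log T)$ has $\delta_t(p)=0$ for all $t$ and $p$. On these sets, every eviction policy with $B\le nm/4$ has expected squared error at least $1/(16m)$ on some input. For $m=1$, every merging policy with $B\le n/4$ has expected squared error at least $1/8$ on some input.
\end{proposition}

For $\eta\le1/32$, the choice $m=\min\{d,\lfloor1/(32\eta)\rfloor\}$ matches Theorem~\ref{thm:main}(b). Up to logarithms, $\min\{d,1/\eta\}$ is therefore the worst-case price of leaving the values untouched.

\textbf{One Logarithm and the Deletions Are Necessary.}

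\begin{proposition}\label{prop:log}
Let $T=4^n+1$ with $n$ large. In each of the following cases there are a law of patterns and a compressor with $\rho=O(\log T)$ as described, and yet every merging or eviction policy with $B\le2^{n-1}$ has expected squared error at least $1/20$ at step $T$, for suitable values.
\begin{enumerate}
\item[(a)] The pairs $(q_t,k_t)$ are i.i.d., and $\E_x\,\delta_t(1)=O(1/\log T)$ for all $t$.
\item[(b)] The pairs are independent, and $\E_x\,\delta_t(1)=O(T^{-1/2})$ for all $t$.
\end{enumerate}
\end{proposition}

By (a), no policy avoids the factor $\log T$ on $\varepsilon$ in Theorem~\ref{thm:iid}, even if it knows the law. By (b), the sum in \eqref{eq:main} cannot be replaced by its first term. Both examples use keys of dimension polynomial in $T$.

\section{Discussion, Limitation, and Future Work}

Liu et al.\ ask whether persistence comes from the architecture or from training. Theorem~\ref{thm:persist} says nothing about training dynamics, but it gives a sufficient cause. Whatever makes a head compressible for generic values also makes its large scores persistent.

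Our results concern one head with given inputs. They do not track errors through later layers or through generated text. A method that works only because the actual values are special, for instance predictable from the keys, falls outside the comparison. Algorithm~\ref{alg:main} needs conditional expectations under the compressor, which may be expensive to compute, and we have not optimized its logarithms. We do not know whether the leading factor $L$ in \eqref{eq:main} is necessary. Nor do we know whether access to past keys can always be removed when the compressor itself has none. We report no experiments.

\section{Conclusion}

For a single head and generic values, persistence of importance is a consequence of compressibility. If the compression also survives random deletion, a reweighted and merged cache of original keys reproduces it with logarithmic losses. Pure eviction pays a further factor $\min\{d,1/\eta\}$ in the worst case. For i.i.d.\ tokens, past attention scores alone yield a policy that competes with every compressor.

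\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:persist}}\label{app:persist}

We need three lemmas. The first extracts a subspace from an arbitrary memory.

\begin{lemma}\label{lem:subspace}
Let $V$ be uniform on $\{\pm d^{-1/2}\}^{n\times d}$, let $\Omega$ be independent of $V$, and let $M\in\{0,1\}^S$ be a function of $(V,\Omega)$. There is a nonrandom subspace $U\subseteq\R^n$ of dimension at most $\rho$ such that, for every function $g$ and every $\beta\in\R^n$,
\[
\dist^2(\beta,U)\le2\,\E\norm{g(M,\Omega)-V^\top\beta}^2 .
\]
\end{lemma}
\begin{proof}
Let $\hat V=\E[V\mid M,\Omega]$ and $K=\E\,\hat V\hat V^\top$. Since $\E\,VV^\top=\Id$, the smallest possible mean squared error is $\beta^\top(\Id-K)\beta$. In particular $0\preceq K\preceq\Id$. By Pinsker's inequality, a sign of mean $m$ has divergence at least $m^2/2$ nats from a uniform sign. The entries of $V$ are independent, so their mutual informations satisfy
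\[
\frac d2\tr K\le\sum_{j,i}\mathsf I(V_{ji};M,\Omega)\le\mathsf I(V;M,\Omega)\le S\ln2 .
\]
Let $U$ be spanned by the eigenvectors of $K$ with eigenvalue above $1/2$. Then $\dim U\le2\tr K\le\rho$ and $\beta^\top(\Id-K)\beta\ge\frac12\dist^2(\beta,U)$.
\end{proof}

The second passes from a subspace to a set of tokens.

\begin{lemma}\label{lem:coords}
Let $W\subseteq\R^X$ have dimension at most $D$, and let $n>0$. There is $P\subseteq X$ with $|P|\le2n$ such that every entrywise nonnegative $\beta\in\R^X$ satisfies
\[
\norm{\beta_{X\setminus P}}^2\le2\dist^2(\beta,W)+\frac{2D}{n}\,\beta(X)^2 .
\]
\end{lemma}
\begin{proof}
By homogeneity it suffices to treat $\beta(X)=1$. First let $\beta$ be random with finite support. Put $P'=\{j:\E\beta_j\ge1/n\}$, so that $|P'|\le n$, and let $y=\beta_{X\setminus P'}$. For a unit vector $f$, Cauchy--Schwarz gives $\ip yf^2\le\sum_jy_jf_j^2$, and hence $\E\ip yf^2\le1/n$. Sum this over an orthonormal basis of the restriction of $W$ to $X\setminus P'$. Restriction does not increase distances, so
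\[
\E\big[\norm{\beta_{X\setminus P'}}^2-\dist^2(\beta,W)\big]\le D/n .
\]
There are finitely many sets of size at most $n$, and the bracket is bounded. By the minimax theorem there is a random set $P'$ with $|P'|\le n$ such that, for every $\beta$ in the simplex,
\[
\sum_j\Pr(j\notin P')\,\beta_j^2\le\dist^2(\beta,W)+D/n .
\]
Take $P=\{j:\Pr(j\in P')\ge1/2\}$.
\end{proof}

The third bounds the size of a pivotal set.

\begin{lemma}\label{lem:pivotal}
Consider finitely many patterns, not necessarily distinct, that share the prefix $x_{\le u}$. Attach a step $t_i>u$ to the $i$-th pattern, and let $\delta_{t_i}$ be the compressor's error there. Let $J$ be the set of $j\le u$ such that $\alpha_{t_i,j}\ge\theta$ for some $i$. Then
\[
|J|\le\frac8{\theta^2}\Big(\rho+\sum_i\delta_{t_i}(1)\Big)
\qquad\text{and}\qquad
|J|\le\frac{144}{\theta}\Big(\rho+\sum_i\delta_{t_i}(\theta)\Big).
\]
\end{lemma}
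\begin{proof}
Fix $R$ and $\tau\in(0,1]$, and put $X=R\cap[u]$. Apply Lemma~\ref{lem:subspace} to the values in $X$, with $M=M_u$ and with $\Omega$ consisting of the seed and the later values. The resulting $U$ is the same for all $i$. The answer $y_{t_i}$, minus the contribution of the later values to $a^R_{t_i}$, is a function of $(M,\Omega)$. So $\beta=(\alpha^R_{t_i})_X$ has $\dist^2(\beta,U)\le2\delta^R_{t_i}$.

Lemma~\ref{lem:coords} with $n=4\rho/\tau^2$ gives one set $P$, of size at most $8\rho/\tau^2$, such that $\norm{\beta_{X\setminus P}}^2\le4\delta^R_{t_i}+\tau^2/2$ for every $i$. If $m\ge1$ entries of $\beta$ outside $P$ are at least $\tau$, then $m\tau^2/2\le4\delta^R_{t_i}$. Therefore
\begin{equation}\label{eq:count}
\#\{j\in X:\alpha^R_{t_i,j}\ge\tau\text{ for some }i\}\le\frac8{\tau^2}\Big(\rho+\sum_i\delta^R_{t_i}\Big).
\end{equation}
The choice $R=[T]$ and $\tau=\theta$ gives the first bound.

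For the second, let $R$ be a $\theta$-sample and $\tau=1/3$. Suppose $\alpha_{t_i,j}\ge\theta$. Token $j$ lies in $R$ with probability $\theta$. Independently, by Markov's inequality, the other tokens of $R$ have total score at most $2\theta$ with probability at least $1/2$. When both events occur, $\alpha^R_{t_i,j}\ge1/3$. Taking expectations in \eqref{eq:count} gives $\theta|J|/2\le72(\rho+\sum_i\delta_{t_i}(\theta))$.
\end{proof}

We now prove the theorem. For $1\le u<T$, let $J_u$ be the set of tokens $j\le u$ that are pivotal at some step in $(u,u+w]\cap[T]$. A surprise $(t,j)$ puts $j$ in $J_u$ for each of the $w$ values $u\in[t-w,t-1]$. For each such $u$, the step $t$ is the first one after $u$ at which $j$ is pivotal, so $(u,j)$ determines $t$. Hence
\[
w\cdot\#\{\text{surprises}\}\le\sum_u|J_u| .
\]
Apply Lemma~\ref{lem:pivotal} to each $J_u$. Every step lies in at most $w$ windows, so dividing by $wT$ gives both bounds. \qed

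\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:domain}}\label{app:main}

Let $c>0$ be a sufficiently small absolute constant, and set
\[
\lambda=c\eta/L^2,\qquad\kappa=\lceil\log_2(1/\lambda)\rceil,\qquad\gamma=c/\Lambda^3,\qquad N=\lceil3F+\Lambda/c\rceil,
\]
where $F$ comes from Lemma~\ref{lem:round}. Note that $L\le\Lambda$, $\kappa=O(\Lambda)$, and $\gamma<1/(8\ln2T)$.

We use two published inequalities for independent uniform signs $\sigma_j$. For symmetric $D\times D$ matrices $B_j$ \cite[Theorem 4.1]{tropp}, and for vectors $y_j$ in a Euclidean space \cite[Theorem 3.5]{pinelis},
\begin{align}
\Pr\Big(\big\lVert\textstyle\sum_j\sigma_jB_j\big\rVert_{\rm op}\ge s\Big)&\le2D\exp\Big(-\frac{s^2}{2\lVert\sum_jB_j^2\rVert_{\rm op}}\Big),\label{eq:tropp}\\
\Pr\Big(\big\lVert\textstyle\sum_j\sigma_jy_j\big\rVert\ge s\Big)&\le2\exp\Big(-\frac{s^2}{2\sum_j\norm{y_j}^2}\Big).\label{eq:pinelis}
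\end{align}

Again we need three lemmas. The first defines the subspaces in Algorithm~\ref{alg:main} and shows that their errors add up over disjoint intervals.

\begin{lemma}\label{lem:add}
For each interval $I=(u',u]$ and each $R$, there is a subspace $U_I(R)\subseteq\R^{I\cap R}$ of dimension at most $\rho$, determined by $x_{\le u}$ and $R\cap[u]$, with the following property. For any step $t$ and any family of disjoint intervals in $[t-1]$,
\[
\sum_I\Phi_I(R)\le2\delta_t^R,\qquad\text{where}\quad\Phi_I(R)=\dist^2\big((\alpha_t^R)_{I\cap R},\,U_I(R)\big)
\]
and $\Phi_I(R)=0$ if $I\cap R$ is empty.
\end{lemma}
\begin{proof}
Obtain $U_I(R)$ from Lemma~\ref{lem:subspace}, where $V$ consists of the values in $I\cap R$, $M=M_u$, and $\Omega$ consists of the seed and the values up to $u'$. Let $\mathcal E=y_t-a_t^R$, and let $\mathcal H_u$ be generated by the seed and the values up to $u$. The differences $\mathcal E_I=\E[\mathcal E\mid\mathcal H_u]-\E[\mathcal E\mid\mathcal H_{u'}]$ are orthogonal for disjoint intervals, so $\sum_I\E\norm{\mathcal E_I}^2\le\delta_t^R$.

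The values after $u$ have mean zero and are independent of $\mathcal H_u$. Hence $\E[y_t\mid\mathcal H_u]$ is a function of $M_u$ and the seed. It follows that $\mathcal E_I=g(M,\Omega)-V^\top(\alpha_t^R)_{I\cap R}$ for some $g$. Lemma~\ref{lem:subspace} gives $\Phi_I(R)\le2\,\E\norm{\mathcal E_I}^2$.
\end{proof}

The second splits a set of tokens into a part $H$ to be halved and a part $G$ that compensates for it.

\begin{lemma}\label{lem:split}
Let $|X|\le T$, and let $W\subseteq\R^X$ have dimension $D$. There are disjoint $H,G\subseteq X$ and a matrix $Q\in\R^{G\times H}$ such that
\begin{enumerate}
\item[(i)] $|H|\ge\frac12\big(|X|-D\ln(1+1/\lambda)/\gamma\big)$;
\item[(ii)] every row of $Q$ has squared norm at most $12\gamma$;
\item[(iii)] $\norm{\beta_H-Q^\top\beta_G}^2\le8\dist^2(\beta,W)+6\lambda\norm\beta^2$ for all $\beta\in\R^X$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D=0$, take $H=X$. Otherwise let the columns of $A\in\R^{X\times D}$ be an orthonormal basis of $W$. Write $A_j$ for its rows, and $\Gamma_Y=\lambda\,\Id+A_Y^\top A_Y$ for $Y\subseteq X$.

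Start from $Y=X$. While some $j\in Y$ has $A_j\Gamma_Y^{-1}A_j^\top>\gamma$, remove it. This multiplies $\det\Gamma_Y$ by $1-A_j\Gamma_Y^{-1}A_j^\top<\exp(-\gamma)$. The determinant starts at $(1+\lambda)^D$ and is never below $\lambda^D$. So at most $D\ln(1+1/\lambda)/\gamma$ elements are removed.

For the final $Y$, put $f_j=\Gamma_Y^{-1/2}A_j^\top$. Then $\sum_{j\in Y}f_jf_j^\top\preceq\Id$ and $\sum_{j\in Y}(f_jf_j^\top)^2\preceq\gamma\,\Id$. Since $2D\exp(-1/(8\gamma))<1$, inequality \eqref{eq:tropp} provides signs with $\lVert\sum_j\pm f_jf_j^\top\rVert_{\rm op}\le1/2$. Let $H$ be the larger sign class and $G$ the other. This gives (i), and also $A_H^\top A_H\preceq\frac34\Gamma_Y$. Therefore
\[
\Gamma_G=\Gamma_Y-A_H^\top A_H\succeq\tfrac14\Gamma_Y,\qquad A_H^\top A_H\preceq3\Gamma_G .
\]
Define $Q=(A_G\Gamma_G^{-1/2})(\Gamma_G^{-1/2}A_H^\top)$. The first factor has operator norm at most $1$ and rows of squared norm at most $4\gamma$. The second has operator norm at most $\sqrt3$. This gives (ii) and $\norm Q_{\rm op}\le\sqrt3$.

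For (iii), write $\beta=Ay+\beta'$ with $\beta'\perp W$, so that $\norm y\le\norm\beta$. The first part contributes $A_Hy-Q^\top A_Gy=\lambda A_H\Gamma_G^{-1}y$. Its squared norm is at most $3\lambda^2y^\top\Gamma_G^{-1}y\le3\lambda\norm\beta^2$. The second part contributes a vector of norm at most $\norm{\beta'_H}+\sqrt3\norm{\beta'_G}\le2\dist(\beta,W)$. The squared norm of the sum is at most twice the sum of the squared norms.
\end{proof}

The third describes one round, in three variants.

\begin{lemma}\label{lem:round}
Let the tokens of $X$ have payloads with $\norm{z_j}\le2/p$, and let $W\subseteq\R^X$ have dimension at most $\kappa\rho$. One can choose $H\subseteq X$ with $|H|\ge(|X|-F)/2$, draw independent uniform signs $(\sigma_j)_{j\in H}$, replace $z_j$ by $(1+\sigma_j)z_j$ on $H$, and adjust the other payloads, so that the following hold.
\begin{enumerate}
\item[(i)] For each nonnegative $\beta\in\R^X$, the change $\xi$ in $\sum_j\beta_jz_j$ has mean zero, and
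\[
\E\norm\xi^2\le4p^{-2}\big(8\dist^2(\beta,W)+6\lambda\,\beta(X)^2\big).
\]
\item[(ii)] Each payload outside $H$ moves by more than $1/(12Lp)$ with probability at most $2\exp(-1/(13824L^2\gamma))$.
\end{enumerate}
With merging, this holds for $F=O(\rho\Lambda^5)$. If payloads may only be rescaled, it holds for $F=O(\rho d\Lambda^5)$, and also for $F=O(\rho\Lambda^3/\eta)$.
\end{lemma}
\begin{proof}
All formulas below use the payloads from before the round. Note that $\norm\beta\le\beta(X)$.

\emph{Merging.} Apply Lemma~\ref{lem:split} to $W$, so that $F=\kappa\rho\ln(1+1/\lambda)/\gamma$. For $i\in G$, subtract $\sum_{j\in H}Q_{ij}\sigma_jz_j$ from $z_i$. Then $\xi=\sum_{j\in H}\sigma_j(\beta_H-Q^\top\beta_G)_j\,z_j$, and (i) follows from Lemma~\ref{lem:split}(iii). The change in $z_i$ is a signed sum of vectors with total squared norm at most $48\gamma/p^2$. So \eqref{eq:pinelis} gives (ii).

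\emph{Rescaling.} For $m\le d+1$, let $z^{(m)}\in\R^X$ list the $m$-th coordinates of the payloads. Let $W'$ be spanned by the entrywise products $y\circ z^{(m)}$ with $y\in W$ and $m\le d+1$. Apply Lemma~\ref{lem:split} to $W'$, which multiplies $F$ by $d+1$. For $i\in G$, replace $z_i$ by $(1-(Q\sigma)_i)z_i$. The $m$-th coordinate of $\xi$ is
\[
\ip{\sigma}{(\beta\circ z^{(m)})_H-Q^\top(\beta\circ z^{(m)})_G}.
\]
If $y$ is the projection of $\beta$ onto $W$, then
\[
\sum_m\dist^2(\beta\circ z^{(m)},W')\le\sum_m\norm{(\beta-y)\circ z^{(m)}}^2\le4p^{-2}\dist^2(\beta,W).
\]
Likewise $\sum_m\norm{\beta\circ z^{(m)}}^2\le4p^{-2}\norm\beta^2$. This gives (i), and (ii) follows as before.

\emph{No adjustment.} Apply Lemma~\ref{lem:coords} to $W$ with $n=\kappa\rho/\lambda$. Take $H=X\setminus P$ and $F=2\kappa\rho/\lambda$, and leave the payloads in $P$ unchanged. Then $\E\norm\xi^2\le4p^{-2}\norm{\beta_H}^2$ gives (i), and (ii) is trivial.
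\end{proof}

We now prove the theorem. Part (a) uses the first variant, and part (b) uses the better of the other two.

\medskip\noindent\textbf{Step 1: the policy is valid.} Suppose no fault has occurred. Along the stages in which a given token takes part, the height plus the level strictly increases. So the token takes part in at most $2L$ stages and $6L$ rounds. Promotion leaves $z_j/2^{c_j}$ unchanged, and any other round that the token survives moves it by at most $1/(12L)$. Hence $\norm{z_j/2^{c_j}-(v_j,1)}\le1/2$, and every cached token has
\begin{equation}\label{eq:range}
b_j\ge2^{c_j}/2,\qquad\norm{z_j}\le2\cdot2^{c_j},\qquad\norm{\tilde v_j}\le3 .
\end{equation}
In particular, the weights are positive and Lemma~\ref{lem:round} applies with $p=2^{-\ell}$.

We claim that stage $(I,\ell)$ leaves at most $N$ tokens of $I$ at level $\ell$. By induction it starts with at most $5N$: at most $N$ from each half of $I$, and at most $3N$ just promoted. Each round takes $|X|$ to at most $(|X|+F)/2$. So at most $5N/8+7F/8\le N$ tokens remain. Each prefix $[u]$ is a union of at most $L+1$ completed dyadic intervals. The cache therefore holds at most $(L+1)LN+N$ tokens, which gives the stated budgets.

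There are at most $TL$ stages. Before the first fault, a stage uses at most $5N$ signs. By Hoeffding's inequality, it promotes more than $3N$ tokens with probability at most $\exp(-N/10)$. The number of tokens reaching level $L$ is dominated by a binomial variable with parameters $T$ and $2^{-L}$. It exceeds $N$ with probability at most $1/(N+1)!\le2^{-N}$. Together with Lemma~\ref{lem:round}(ii), and for small $c$,
\begin{equation}\label{eq:fault}
\Pr(\text{fault})\le6T^2L\exp\Big(-\frac{\Lambda}{13824c}\Big)+TL\exp(-N/10)+2^{-N}\le\frac\eta{64}.
\end{equation}

\medskip\noindent\textbf{Step 2: an auxiliary process.} Fix the pattern, the values and the step $t$. Write $\alpha_j=\alpha_{t,j}$ for $j<t$ and $\alpha_j=0$ otherwise. Only stages with $I\subseteq[t-1]$ matter. At the start of stage $(I,\ell)$, with $p=2^{-\ell}$, define its \emph{load}
\[
\mu=p^{-1}\sum_{j\in I}\alpha_j\varphi_j .
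\]
The auxiliary process uses the same randomness as the policy and ignores faults. It skips a stage whose load exceeds $8$, and it skips a round if some payload in $X$ has norm above $2/p$. Steps 2--4 concern this process.

Give each stage its own simulation randomness and each round its own signs. Let $\xi$ be the change that a round makes in $\sum_{j<t}\alpha_jz_j$. Here dropped tokens have payload $0$, and tokens yet to arrive have payload $(v_j,1)$.

The set $X$, its payloads, and the numbers $\varphi_j$ at stage $(I,\ell)$ depend only on the stages $(I',\ell')$ with $I'\subseteq I$ and $\ell'\le\ell$. By Lemma~\ref{lem:round}(i), the increments $\xi$ are therefore martingale differences in any order of the stages that respects this partial order. We use two such orders. One is the order of execution. The other sorts first by level and then by order of execution. Both martingales have the same total variance $\mathcal V=\sum\E\norm\xi^2$.

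Next, each simulated set $R$ at stage $(I,\ell)$ is, unconditionally, a $p$-sample. To see this, follow the numbers \eqref{eq:phi} through the earlier rounds. They all start at $p$. A round below level $\ell$ multiplies some of them by independent factors $1+\sigma_j$ of mean one, and other rounds do not change them. The conditional probability of any given value of $R$ is multilinear in $(\varphi_j)$, so its expectation never changes. In particular $\E\mu=\alpha(I)$. The algorithm needs $R$ only up to the end of $I$. For the analysis we extend it independently, at rate $p$, to all of $[T]$.

\medskip\noindent\textbf{Step 3: the total variance.} Condition on the history $\mathcal G$ before a stage with $\mu\le8$. Every simulated set contains $X$. Moreover,
\[
\alpha(X)^2\le p^2\mu^2\le8p^2\mu,\qquad\E[\alpha(R)\mid\mathcal G]\le p\mu+p\le9p .
\]
Call $R$ \emph{good} if $\alpha(R)\le18p$. This has conditional probability at least $1/2$. On $R$ we have $\alpha=\alpha(R)\,\alpha_t^R$, and restriction to $X$ does not increase distances. So if $R_i$ is good,
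\[
\dist^2(\alpha_X,W)\le(18p)^2\,\Phi_I(R_i).
\]
Use the first good copy when there is one. Its law is that of $R$ conditioned on being good. With probability at most $2^{-\kappa}\le\lambda$ there is none, and we then use $\dist(\alpha_X,W)\le\alpha(X)$. Thus
\begin{equation}\label{eq:dist}
\E[\dist^2(\alpha_X,W)\mid\mathcal G]\le648\,p^2\,\E[\Phi_I(R)\mid\mathcal G]+8\lambda p^2\mu .
\end{equation}
Shrinking $X$ between rounds increases neither $\dist(\alpha_X,W)$ nor $\alpha(X)$. Apply Lemma~\ref{lem:round}(i) to the three rounds and average over $\mathcal G$. Skipped stages and rounds contribute zero, and the right side of \eqref{eq:dist} is nonnegative. So the stage contributes at most $C(\E\,\Phi_I(R)+\lambda\,\alpha(I))$ to $\mathcal V$, where $R$ is a $p$-sample by Step 2.

Intervals of one height are disjoint. By Lemma~\ref{lem:add}, their stages at level $\ell$ contribute at most $C(\delta_t(2^{-\ell})+\lambda)$ in total. There are at most $L$ heights, so
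\begin{equation}\label{eq:var}
\mathcal V\le CL\sum_{\ell=0}^{L-1}\delta_t(2^{-\ell})+C\lambda L^2,
\end{equation}
where $C$ does not depend on $c$.

\medskip\noindent\textbf{Step 4: loads are rarely large.} Let $\mathcal A$ be the event that no round of the auxiliary process moves a payload outside $H$ by more than $2^\ell/(12L)$. Every round that is run meets the hypothesis of Lemma~\ref{lem:round}. So, as in \eqref{eq:fault}, $\Pr(\mathcal A^c)\le\eta/64$. On $\mathcal A$, the bounds \eqref{eq:range} hold throughout.

Let $\mathcal B$ be the event that all partial sums of both martingales have norm at most $1$. Doob's inequality gives $\Pr(\mathcal B^c)\le2\mathcal V$. We claim that on $\mathcal A\cap\mathcal B$ every load is at most $8$. Consider the start of a stage $(I,\ell)$.

A cached token with $c_j<\ell$ contributes $\alpha_j2^{c_j}\le2\alpha_jb_j$ to the load. The current value of $\sum_{j<t}\alpha_jb_j$ is $1$ plus the last coordinate of a partial sum in the order of execution. It is therefore at most $2$, and all its terms are nonnegative. These tokens contribute at most $4$.

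A token with $c_j\ge\ell$, cached or not, contributes $\alpha_j2^\ell\le2\alpha_jb_j^*$, where $b_j^*$ was its weight on entering level $\ell$. Add to $1$ the last coordinates of the increments of \emph{all} rounds below level $\ell$, including later ones. The result is the sum of $\alpha_jb_j^*$ over all tokens that enter level $\ell$ before step $t$, plus nonnegative terms for the tokens left at lower levels. These increments form a partial sum in the order by level, so the result is at most $2$. These tokens also contribute at most $4$, which proves the claim.

\medskip\noindent\textbf{Step 5: the output.} Suppose that $\mathcal A\cap\mathcal B$ holds and the policy has no fault. Then nothing is skipped, and the two processes coincide. Write the sum of all increments as $(Y,Y_0)\in\R^d\times\R$. After division by the true softmax normalizer, the numerator of $\hat a_t$ is $a_t+Y$ and its denominator is $1+Y_0$. Hence
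\begin{equation}\label{eq:ratio}
\hat a_t-a_t=Y-Y_0\,\hat a_t ,
\end{equation}
which also holds when the cache is empty. Since $\norm{\hat a_t}\le3$, the squared error is at most $10\norm{(Y,Y_0)}^2$. In every other case it is at most $16$. Therefore
\[
\E\norm{\hat a_t-a_t}^2\le10\mathcal V+16\Big(2\mathcal V+\frac{\eta}{32}\Big)=42\mathcal V+\frac\eta2 .
\]
For small $c$, inequality \eqref{eq:var} now gives \eqref{eq:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:domain}]
Change only the choice of $W$. Run the compressor on the keys of $X$ alone, as a context of length $|X|$, with a fixed query from $\mathcal Q$ at each step. Let $W$ be the subspace that Lemma~\ref{lem:subspace} assigns to the final state. The policy then uses only the data listed in the corollary.

Since $|X|<t$, the query $q_t$ is a legal next query for this short context. Its scores there are $\alpha_X/\alpha(X)$. So whenever $\mu\le8$,
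\[
\dist^2(\alpha_X,W)\le2\varepsilon\,\alpha(X)^2\le16\varepsilon p^2\mu .
\]
Use this in place of \eqref{eq:dist}. Since $\E\mu=\alpha(I)$, we get $\mathcal V\le C(\varepsilon+\lambda)L^2$. The other steps are unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

We first bound the error of independent sampling.

\begin{lemma}\label{lem:sample}
Keep each token $j<t$ independently with probability $P_j>0$, and give it weight $1/P_j$. Then
\[
\E\norm{\hat a_t-a_t}^2\le16\sum_j\min\{\alpha_{t,j},\ \alpha_{t,j}^2(1/P_j-1)\}.
\]
\end{lemma}
\begin{proof}
Let $\chi_j$ indicate that $j$ is kept. Split $\sum_j\alpha_{t,j}(\chi_j/P_j-1)(v_j,1)$ as $Y'+Y''$, where $Y'$ collects the tokens whose minimum is the second term. Write $\Sigma'$ and $\Sigma''$ for the sums of the minima over the two groups. Then $\E\norm{Y'}^2\le2\Sigma'$ and $\E\norm{Y''}\le2\sqrt2\,\Sigma''$. Identity \eqref{eq:ratio} and $\norm{\hat a_t}\le1$ give
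\[
\norm{\hat a_t-a_t}\le\sqrt2\norm{Y'}+\min\{2,\sqrt2\norm{Y''}\}.
\]
The square is at most $4\norm{Y'}^2+4\sqrt2\norm{Y''}$, whose mean is at most $8\Sigma'+16\Sigma''$.
\end{proof}

We now prove the theorem. The output is exact for $t\le w+1$, and the claimed bound is trivial for $w<6\ln T$. So assume $6\ln T\le w<t-1$.

Define $\pi_j$ by the formula in Algorithm~\ref{alg:scores} for dropped tokens as well. It is nonincreasing in time. So, unless the cache has been emptied, token $j>w$ is cached exactly when $\zeta_j\le\pi_j$. At every step $\sum_j\pi_j=w$. By the Chernoff bound, the cache is ever emptied with probability at most $T\exp(-w/3)\le1/w$. This adds at most $1/w$ to the error, and we analyze the algorithm without that rule.

For $w<j<t$, let $\beta_j(q)$ be the score of token $j$ when $q$ attends only to the tokens $w+1,\dots,t-1$. Write $q_0=q_t$. Then $\alpha_{t,j}\le\beta_j(q_0)$, and the value of $\pi_j$ in force at step $t$ is $\sum_{i=1}^w\beta_j(q_i)$. Since $\min\{\beta,\beta^2/\pi\}\le2\beta^2/(\beta+\pi)$, Lemma~\ref{lem:sample} bounds the error by
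\[
32\sum_j\E\frac{\beta_j(q_0)^2}{\sum_{i=0}^w\beta_j(q_i)}
=\frac{32}{w+1}\sum_j\E\frac{\sum_{i=0}^w\beta_j(q_i)^2}{\sum_{i=0}^w\beta_j(q_i)}
\le\frac{32}{w+1}\,\E\sum_j\max_{0\le i\le w}\beta_j(q_i).
\]
The equality holds because $q_0,\dots,q_w$ are i.i.d.\ and independent of the tokens $w+1,\dots,t-1$. The last sum equals $\int_0^1|J^\theta|\,d\theta$, where $J^\theta=\{j:\max_i\beta_j(q_i)\ge\theta\}$.

Redefine the compressor under deletion as follows. It skips the deleted tokens, treats the retained ones as consecutive, and answers each query as if it came next. Given $R$, what it sees is again an i.i.d.\ prefix followed by a fresh query. So $\E_x\,\delta_s(p)\le\varepsilon$ for all steps $s$ and all $p$.

Apply Lemma~\ref{lem:pivotal} to the prefix formed by the tokens $w+1,\dots,t-1$, continued by each of $q_0,\dots,q_w$ in turn. Each continuation has the law of an i.i.d.\ prefix and its next query. Hence
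\[
\E|J^\theta|\le\frac{144}\theta\big(\rho+(w+1)\varepsilon\big).
\]
Use this for $\theta\ge1/T$, and use $|J^\theta|\le T$ for smaller $\theta$. The integral has mean at most $1+144(\rho+(w+1)\varepsilon)\ln T$, and the theorem follows. \qed

\subsection{Proofs of Propositions~\ref{prop:budget} and~\ref{prop:log}}\label{app:lower}

Below, $\e_i$ denotes a standard basis vector.

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Let $\mathcal K=\{\e_1,\dots,\e_n\}$ and $\mathcal Q=\ln(n+1)\cdot\mathcal K$. Query $s$ has exponentiated logit $n+1$ on key $s$ and $1$ on the other keys. The compressor stores the sum of the values for each key. For sign values this takes $nd\lceil\log_2(2T+1)\rceil$ bits and is exact.

Take a context with one token for each pair $(s,i)\in[n]\times[m]$, with key $\e_s$ and value $(-1)^s\e_i$. The values sum to zero. So the correct answer to query $s$ at step $T$ is $\frac{(-1)^s}{2m}\sum_{i\le m}\e_i$.

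Fix the cache of an eviction policy before that step, and let $g=\sum_jb_jv_j$, summed over the cache. At least $nm/2$ pairs $(s,i)$ have $(-1)^sg_i\le0$, and at least $nm/4$ of these are not cached. For such a pair, coordinate $i$ of the output on query $s$ is a nonnegative multiple of $g_i$. It is therefore off by at least $1/(2m)$. The squared error, averaged over $s$, is at least $\frac1n\cdot\frac{nm}4\cdot\frac1{4m^2}=\frac1{16m}$.

Now let $m=1$ and consider a merging policy. All queries whose key is not cached receive the same output. At least $n/4$ of them have answer $\e_1/2$, and at least $n/4$ have answer $-\e_1/2$. So the average squared error is at least $1/8$.

Both bounds hold for every outcome of the policy's coins. Hence some fixed $s$ attains them in expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Key $j$ is the one-hot encoding of a uniform pair $(s_j,h_j)\in\{\pm1\}\times[T^3]$. A query can then realize any positive table of exponentiated logits. The labels $h_j$ are distinct with probability at least $1-1/T$, and the other case adds $O(1/T)$ to the compressor's error. The compressor stores the sum of the values in each of the two sign classes, using $O(d\log T)$ bits.

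\emph{Part (a).} Each query is independent of the keys. It consists of a uniform sign $s$ and, independently, i.i.d.\ variables $Y(h)$ for $h\in[T^3]$. Here $\Pr(Y=2^i)=2^{-i}$ for $n<i\le2n$, and $Y=0$ otherwise. Its exponentiated logit on key $j$ is $n+\mathbf 1[s_j=s]\,Y(h_j)$.

Consider a step with $m$ earlier tokens, and put $Y'=Y\mathbf 1[Y\le nm]$. Then $\E Y'^2\le2nm$. With probability at least $1-2/n$, we have $Y'=Y$ on all $m$ labels. Condition on $s$, on the keys with distinct labels, and on any values that are independent of the query. The vector
\[
Z=\sum_{j\le m}\big(n+\mathbf 1[s_j=s]\,Y'(h_j)\big)(v_j,1)
\]
has a mean $\bar Z$ that can be computed from the class sums and the side information. Also $\E\norm{Z-\bar Z}^2\le4nm^2$. The compressor outputs the first $d$ coordinates of $\bar Z$ divided by the last, which is at least $nm$. The same ratio for $Z$ lies in the unit ball. So the two ratios differ in squared norm by at most $2\norm{Z-\bar Z}^2/(nm)^2$, which has mean at most $8/n$. Thus $\E_x\,\delta_t(1)=O(1/n)$.

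Now take $v_j=s_j\e_1$ and $m=4^n$. Then $Y'=Y$ and $\E Y=n$, and each sign class holds a fraction $1/2+o(1)$ of the tokens with probability $1-o(1)$. The estimate above gives $\E\norm{a_T-s\e_1/3}^2=o(1)$.

The cache is fixed before $q_T$ arrives, and $\Pr(Y\ne0)\le2^{-n}$. So with probability at least $1/2$, the table $Y$ vanishes on all cached labels. This event is independent of $s$, and on it the output does not depend on $s$. Hence $\E\norm{\hat a_T-s\e_1/3}^2\ge1/18$. The triangle inequality in $L^2$ gives error at least $1/20$ for large $n$.

\emph{Part (b).} Let all queries before step $T$ be zero, so that the compressor is exact there. The last query has exponentiated logits $1+\mathbf 1[s_j=s]\,Y(h_j)$, where now $Y=2^n$ with probability $2^{-n}$ and $Y=0$ otherwise. Define $Z$ from these logits, with $m=4^n$ and without truncation. Then $\E\norm{Z-\bar Z}^2\le2m2^n$, and the last coordinate of $\bar Z$ is at least $m$. So the compressor's error is $O(2^{-n})=O(T^{-1/2})$. For $v_j=s_j\e_1$ we again have $\E\norm{a_T-s\e_1/3}^2=o(1)$, and the lower bound is the same as in (a).
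\end{proof}

\end{document}
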